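\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}_m^{MC}}

\title{The intractability of learning ReLU networks\\ to uniform accuracy has a one-page proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner, Grohs, and Voigtlaender proved an explicit lower bound on the number of point samples that an adaptive randomized algorithm needs to learn ReLU networks with $\ell^q$-bounded coefficients in the $L^p$ norm. We give a self-contained proof of about one page, which covers their full range of parameters and yields better constants. A single network with weights $0$ and $\pm1$, rescaled layer by layer, replaces their two matrix constructions. A single inequality, valid for every random seed, replaces their reduction from randomized to deterministic algorithms. One further estimate removes a factor $d^d$ from the denominator of their bound for uniform recovery in dimension $d$. For $q=2$, the resulting bound on the uniform error is optimal up to an absolute constant once there are at least $2^d$ samples.
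\end{abstract}

\section{Introduction}

A learning algorithm sees an unknown function $u\colon[0,1]^d\to\R$ at $m$ points and has to predict it everywhere else. Its only prior knowledge is that $u$ lies in a \emph{target class} $U$. How large $m$ must be depends on $U$ and on the norm in which the prediction is judged. For neural networks the norm matters greatly: polynomially many samples give a small mean squared error, but \citet{BGV} showed that a small \emph{uniform} error takes exponentially many, even with adaptive and randomized sampling.

Their theorem is explicit in the dimension, depth, width, and regularization, and its proof takes several pages. The purpose of this paper is to give a simpler proof. For the uniform norm, we obtain the following statement.

\begin{theorem}\label{thm:intro}
Let $L\ge3$, and let $U$ contain every ReLU network on $[0,1]^d$ that has $L$ layers, width at most $3d$, and weight matrices and bias vectors of $\ell^q$ norm at most $c$. If some algorithm recovers each $u\in U$ from $m$ point samples with uniform error at most $\varepsilon$, then
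\[
 m\ge\left(\frac{\Omega}{\min\{6d,17\}}\right)^{d}\varepsilon^{-d},
 \quad\text{where}\quad
 \Omega\coloneqq
 \begin{cases}
  \frac{1}{8\cdot3^{2/q}}\,c^L\,d^{1-2/q}&\text{if }q\le2,\\[1mm]
  \frac1{48}\,c^L\,(3d)^{(L-1)(1-2/q)}&\text{if }q\ge2.
 \end{cases}
\]
\end{theorem}

\citet[Theorem~1.1]{BGV} have $32d$ in the denominator. The constant $6d$ comes from Theorem~\ref{thm:main}, which contains their main theorem for all $L^p$ norms and all widths. The constant $17$ comes from an optional refinement, Theorem~\ref{thm:overlap}.

As an example, take $q=2$, $c=1$, $L=3$, and $\varepsilon=1/1024$. The original bound is $m\ge(4/(3d))^d$, which is vacuous for $d\ge2$. Theorem~\ref{thm:intro} gives
\[
 m\ge(1024/408)^d>2.5^d .
\]
Thus even networks whose weight matrices have Frobenius norm at most one suffer from the curse of dimensionality at a fixed accuracy. Theorem~\ref{thm:upper} supplies a matching upper bound for $q=2$.

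\subsection{Related Work}

The closest work is \citet{BGV}, which contains the only earlier proof of the explicit theorem that we know of. We keep its strategy of hiding a hat function between the sample points. We also keep its hat functions, in a different representation, and its use of constant neurons to place all biases in the first layer. That work builds on the asymptotic results of \citet{GV} for neural network approximation spaces. Proving lower bounds for randomized methods by averaging over hard inputs goes back to \citet{Bakhvalov}.

Two later papers give variants of the argument. \citet{GLT} use a hat with a random center and a random sign. They bound convergence rates on approximation spaces for nonadaptive, jointly measurable methods, and they take the network construction and the reduction to deterministic methods from \citet{GV}. \citet{GT} treat $\tanh$ networks in finite precision. They retain the signed hats and the step based on Markov's inequality from \citet{BGV}.

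The devices behind our simplification are known in other settings. Comparing one reference input with many perturbations of it is the block sensitivity argument of \citet{Nisan}, and allowing the perturbations to overlap corresponds to fractional block sensitivity \citep[see][]{Tal}. Lower bounds that are convex in the number of samples are known to extend to methods with a random number of samples \citep[Lemmas~1.5 and~1.6]{Kunsch}. Duplicating neurons and rescaling layers, with the resulting threshold at $q=2$, appear in the capacity bounds of \citet[Section~3]{NTS}. Our upper bound uses the standard variance computation for randomized rounding \citep[Section~2.4]{AS}. None of these results is invoked in the proofs.

\subsection{Notation}

We write $\varrho(t)\coloneqq\max\{0,t\}$, abbreviate $L^p([0,1]^d)$ to $L^p$, and set $1/\infty\coloneqq0$. The $\ell^q$ norm of a matrix is that of the vector of its entries.

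\section{Main Results}

Sections~\ref{sec:alg} and~\ref{sec:nn} recall the setting of \citet{BGV}. The lower bounds are stated in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\subsection{Adaptive randomized algorithms}\label{sec:alg}

Let $U\subset C([0,1]^d)$. A map $A\colon U\to L^p$ is a \emph{deterministic method with $n$ samples} if it evaluates its input $u$ at $n$ points of $[0,1]^d$ in turn, each point is a function of the earlier points and values, and $A(u)$ is a function of all the points and values. These functions are arbitrary.

A \emph{random method with $m$ samples on average} is a family $(A_\omega)$ of deterministic methods, indexed by a probability space, in which $A_\omega$ uses $\mathbf m(\omega)$ samples. We require that $\mathbf m$ is measurable with $\E[\mathbf m]\le m$, and that $\omega\mapsto A_\omega(u)$ is Borel measurable for each $u\in U$. Taking the infimum over all such methods gives the \emph{optimal error}
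\[
 \err(U,L^p)\coloneqq\inf_{(A_\omega),\,\mathbf m}\ \sup_{u\in U}\ \E\,\|u-A_\omega(u)\|_{L^p}.
\]

\subsection{Neural network classes}\label{sec:nn}

For $c>0$ and $q\in[1,\infty]$, the class $\HH^q_{(N_0,\dots,N_L),c}$ consists of the functions
\[
 \phi^L\circ\varrho\circ\phi^{L-1}\circ\dots\circ\varrho\circ\phi^1,
 \qquad \phi^j(x)=W^jx+b^j,
\]
where $\varrho$ acts on each coordinate, and all $W^j\in\R^{N_j\times N_{j-1}}$ and $b^j\in\R^{N_j}$ have $\ell^q$ norm at most $c$. Throughout,
\[
 \HH\coloneqq\HH^q_{(d,B,\dots,B,1),c}
\]
is the class with $L-1$ hidden layers of width $B$, restricted to $[0,1]^d$.

\begin{definition}
A class $U$ \emph{contains a copy of $\HH$ with constant $c_0>0$} if $u_0+c_0\HH\subset U$ for some $u_0\in U$.
\end{definition}

\subsection{Lower bound}\label{sec:lower}

The next statement is \citet[Theorem~2.2]{BGV}, with $32s$ improved to $6s$.

\begin{theorem}\label{thm:main}
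Let $L,d,B,m,s\in\N$ with $L\ge3$ and $s\le\min\{B/3,d\}$, let $p,q\in[1,\infty]$, and let $c>0$. If $U\subset C([0,1]^d)$ contains a copy of $\HH$ with constant $c_0$, then
\[
 \err(U,L^p)\ge c_0\,\frac{\Omega}{(6s)^{1+s/p}}\,m^{-\frac1p-\frac1s},
 \quad\text{where}\quad
 \Omega\coloneqq
 \begin{cases}
  \frac{1}{8\cdot3^{2/q}}\,c^L\,s^{1-2/q}&\text{if }q\le2,\\[1mm]
  \frac1{48}\,c^L\,B^{(L-1)(1-2/q)}&\text{if }q\ge2.
 \end{cases}
\]
For $q=2$, either value of $\Omega$ may be used.
\end{theorem}

The complete proof is Appendix~\ref{app:lower}. It has three steps.

\begin{enumerate}
\item A network with weights $0$ and $\pm1$ computes $P/3$ times a hat function, where $P$ is the product of the numbers of neurons used in the hidden layers. Normalizing the layers multiplies the output by $c^LP^{-2/q}$. The two values of $\Omega$ arise from making $P$ as small or as large as possible.
\item If the algorithm, run on $u_0$, never samples a given hat, then its output does not change when that hat is added to $u_0$. The number of such hats is bounded below by an affine function of $\mathbf m(\omega)$, so we can take expectations directly.
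\item We place one hat in each cell of a grid with at least $2m$ cells.
\end{enumerate}

\begin{remark}
The following table lists the parts of the original proof that are no longer needed.
\begin{center}\upshape\small
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
\citet{BGV} & This paper\\
\midrule
A hat assembled from piecewise defined functions, with a lemma on its support and norm (Lemma~A.1) & One formula, from which both are read off\\[1mm]
Two block matrix constructions, each evaluated layer by layer (Lemmas~A.2 and~A.3) & One network for all $q$, and a count of its nonzero coefficients\\[1mm]
Averaging over signs, an average-case bound for deterministic methods with $2m$ samples, and truncation by Markov's inequality (Theorem~A.5) & The expectation of inequality~\eqref{eq:seed}\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

The second step only requires that each point lies in few of the hats. Wider, overlapping hats give a constant that does not depend on $s$, as we show in Appendix~\ref{app:overlap}.

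\begin{theorem}\label{thm:overlap}
Theorem~\ref{thm:main} remains true with $17$ in place of $6s$.
\end{theorem}

Theorem~\ref{thm:intro} is the case $p=\infty$, $s=d$, $B=3d$, $c_0=1$ of these two results.

\subsection{Upper bound}\label{sec:upper}

The following bound, proved in Appendix~\ref{app:upper}, measures how much the short argument can lose.

\begin{theorem}\label{thm:upper}
Let $L,d,B,m\in\N$ with $L\ge3$ and $m\ge2^d$, let $q\in[1,\infty]$, and let $c>0$. Then
\[
 \err(\HH,L^\infty)\le\tfrac32\,C\,m^{-1/d},
 \quad\text{where}\quad
 C\coloneqq
 \begin{cases}
  c^L&\text{if }q\le2,\\
  d^{1/2-1/q}\,c^L\,B^{(L-1)(1-2/q)}&\text{if }q\ge2.
 \end{cases}
\]
\end{theorem}

In this range of $m$, the factor $\frac32$ replaces the factor $\sqrt d$ in \citet[Theorem~2.4]{BGV}. For $q=2$, $B\ge3d$, and $m\ge2^d$, Theorems~\ref{thm:overlap} and~\ref{thm:upper} give
\[
 \tfrac1{408}\,c^L\,m^{-1/d}\ \le\ \err(\HH,L^\infty)\ \le\ \tfrac32\,c^L\,m^{-1/d}.
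\]

\section{Discussion and Limitations}

\paragraph{Discussion.}
The lower bound follows from the homogeneity of the ReLU, the triangle inequality, and counting. The widths enter only through $P^{1-2/q}$, which explains why the bound changes form at $q=2$. \citet{BGV} conjectured that neither their lower nor their upper bound is optimal. Theorems~\ref{thm:overlap} and~\ref{thm:upper} confirm this for the dependence on $d$.

\paragraph{Limitations and Outlook.}
For $p=\infty$, $B\ge3d$, and $m\ge2^d$, our bounds still differ by a factor of order $d^{2/q-1}$ if $q<2$ and $d^{1/2-1/q}$ if $q>2$. The earlier gaps were of order $d^{2/q+1/2}$ and $d^{2-1/q}$. We make no claim of optimality for finite $p$. Like the original argument, ours concerns the worst case and needs networks that vanish exactly outside a small set, so it does not apply to analytic activation functions.

\newpage
\appendix

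\section{Proof of the lower bound in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Hat functions as ReLU networks}

Fix the parameters of Theorem~\ref{thm:main}. For $h\in(0,1]$ and $y\in[0,1]^s$, let
\[
 g_{h,y}(x)\coloneqq\varrho\Big(h-\frac1s\sum_{i=1}^s|x_i-y_i|\Big),\qquad x\in[0,1]^d .
\]

\begin{lemma}\label{lem:net}
The function $8\Omega\,g_{h,y}$ belongs to $\HH$.
\end{lemma}

\begin{proof}
Since $|t|=\varrho(t)+\varrho(-t)$, we have
\begin{equation}\label{eq:hat}
 s\,g_{h,y}(x)=\varrho\Big(\sum_{i=1}^s\big[\varrho(h)-\varrho(x_i-y_i)-\varrho(y_i-x_i)\big]\Big).
\end{equation}
Use $n_j\in\{1,\dots,B\}$ neurons of hidden layer $j$, with $n_1$ a multiple of $3s$, and set all coefficients attached to the other neurons to zero. Put $n_0\coloneqq n_L\coloneqq1$ and $P\coloneqq n_1\cdots n_{L-1}$. The first layer holds $n_1/(3s)$ copies of each of the $3s$ inner ReLUs in~\eqref{eq:hat}. Each neuron of the second layer adds them with the signs shown, and so outputs $\frac{n_1}3g_{h,y}\ge0$. Each later neuron adds the outputs of the preceding layer. This network computes $\frac P3g_{h,y}$.

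All coefficients lie in $[-1,1]$. Layer $j$ has at most $n_{j-1}n_j$ nonzero weights; for $j=1$ this holds because each neuron reads at most one coordinate. There are at most $n_1$ nonzero biases, all in the first layer. Multiplying layer $j$ by $c\,(n_{j-1}n_j)^{-1/q}$ for every $j$ therefore gives a network in $\HH$. By positive homogeneity of $\varrho$, and since $\prod_{j=1}^Ln_{j-1}n_j=P^2$, it computes
\[
 \lambda\,g_{h,y}\qquad\text{with}\qquad\lambda=\tfrac13\,c^L\,P^{1-2/q}.
\]
If $q\le2$, take the smallest admissible $n_j$. Then $P=3s$ and $\lambda=8\Omega$. If $q\ge2$, take the largest. Then $2n_1>B$, so $P\ge B^{L-1}/2$ and $\lambda\ge8\Omega$, and we multiply the last layer by $8\Omega/\lambda\le1$.
\end{proof}

\subsection{A general lower bound}

\begin{lemma}\label{lem:general}
Let $u_0\in U$, and let $u_j=u_0+f_j\in U$ with $\|f_j\|_{L^p}\ge\delta>0$ for $j=1,\dots,N$. If at most $D$ of the $f_j$ are nonzero at any one point, then $\err(U,L^p)\ge\frac\delta2\big(1-\frac{Dm}N\big)$.
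\end{lemma}

\begin{proof}
Given a random method, put $e_j(\omega)\coloneqq\|u_j-A_\omega(u_j)\|_{L^p}$ for $0\le j\le N$. Fix $\omega$ and run $A_\omega$ on $u_0$. At least $N-D\,\mathbf m(\omega)$ of the $f_j$ vanish at all points queried. For each such $j$, induction over the queries shows that the run on $u_j$ sees the same points and values. Hence $A_\omega(u_j)=A_\omega(u_0)$, and the triangle inequality gives $e_0(\omega)+e_j(\omega)\ge\delta$. Thus, for every $\omega$,
\begin{equation}\label{eq:seed}
 \sum_{j=1}^N\big(e_0(\omega)+e_j(\omega)\big)\ge\delta\,\big(N-D\,\mathbf m(\omega)\big).
\end{equation}
Both sides are measurable, and taking expectations yields $2N\max_{0\le j\le N}\E[e_j]\ge\delta(N-Dm)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Cut $[0,1]^s$ into $k^s$ cubes of side $1/k$, let $\Gamma$ be the set of their centers, and let $0<h\le1/k$. For $y\in\Gamma$ we have $g_{h,y}\ge h/2$ on the box $(y+[-\frac h2,\frac h2]^s)\times[0,1]^{d-s}\subset[0,1]^d$, which has volume $h^s$. So $f_y\coloneqq8c_0\Omega\,g_{h,y}$ has $L^p$ norm at least $4c_0\Omega\,h^{1+s/p}$, and $u_0+f_y\in U$ by Lemma~\ref{lem:net}. If at most $D$ of the $f_y$ are nonzero at any one point, Lemma~\ref{lem:general} gives
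\begin{equation}\label{eq:grid}
 \err(U,L^p)\ge c_0\,\Omega\,h^{1+s/p}\qquad\text{whenever }k^s\ge2Dm .
\end{equation}
Take $k=\lceil2m^{1/s}\rceil\le3m^{1/s}$ and $h=1/(2ks)\ge m^{-1/s}/(6s)$. If $g_{h,y}(x)\ne0$, then $\sum_{i\le s}|x_i-y_i|<1/(2k)$, so $(x_1,\dots,x_s)$ lies in the interior of the cube with center $y$. Hence~\eqref{eq:grid} applies with $D=1$, and the theorem follows.\qed

\section{Proof of the refined lower bound in Section~\ref{sec:lower}}\label{app:overlap}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
We use~\eqref{eq:grid} with $k=\lceil16m^{1/s}\rceil$ and $h=1/k\ge m^{-1/s}/17$. Now $g_{h,y}(x)\ne0$ means $\sum_{i\le s}k|x_i-y_i|<s$, that is, $\prod_{i\le s}2^{1-k|x_i-y_i|}>1$. Since $ky\in(\mathbb Z+\frac12)^s$ for $y\in\Gamma$, the number of such $y$ is at most
\[
 \sum_{y\in\Gamma}\ \prod_{i=1}^s2^{1-k|x_i-y_i|}
 \ \le\ \prod_{i=1}^s\ \sum_{t\in\mathbb Z+1/2}2^{1-|kx_i-t|}
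 \ \le\ 8^s .
\]
The last step holds because the terms on each side of $kx_i$ add up to at most $2+1+\frac12+\dots=4$. As $k^s\ge16^sm\ge2\cdot8^sm$, inequality~\eqref{eq:grid} applies with $D=8^s$.
\end{proof}

\section{Proof of the upper bound in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u\in\HH$ have weight matrices $W^1,\dots,W^L$. A matrix $W$ with $n$ entries satisfies $\|W\|_{\ell^2}\le n^{\max\{0,1/2-1/q\}}\|W\|_{\ell^q}$. The numbers of entries of the $W^j$ have product $dB^{2(L-1)}$, so $\prod_{j=1}^L\|W^j\|_{\ell^2}\le C$. Since $\varrho$ is $1$-Lipschitz and $\|Wv\|_{\ell^2}\le\|W\|_{\ell^2}\|v\|_{\ell^2}$, we also have
\begin{equation}\label{eq:lip}
 |u(x)-u(z)|\le\|W^1(x-z)\|_{\ell^2}\prod_{j=2}^L\|W^j\|_{\ell^2}.
\end{equation}
Put $K\coloneqq\lfloor m^{1/d}\rfloor-1\ge1$ and sample $u$ on the grid $\{0,\frac1K,\dots,1\}^d$, which has at most $m$ points. Given $x\in[0,1]^d$, round each coordinate independently to an endpoint of its grid interval, with probabilities chosen so that the resulting grid point $Z$ has mean $x$. Set $A(u)(x)\coloneqq\E[u(Z)]$. This is piecewise multilinear interpolation, a deterministic method.

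The coordinates of $x-Z$ are independent and centered, with variances at most $1/(2K)^2$. Therefore $\E\|W^1(x-Z)\|_{\ell^2}^2\le\|W^1\|_{\ell^2}^2/(2K)^2$. By~\eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
 |u(x)-A(u)(x)|\le\E|u(x)-u(Z)|\le\frac C{2K}.
\]
The claim follows from $m^{1/d}<K+2\le3K$.
\end{proof}

\end{document}
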